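# An O(n) Algorithm for the K-Template Traveling Salesman Problem and its Fixed-Rank Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-template Traveling Salesman Problem, $n$ jobs are divided into $K$ groups, and the change-over time between two jobs follows one rule inside a group and another rule between groups. Van der Veen, Woeginger and Zhang solved this problem in $O(n\log n)$ time. We give a deterministic algorithm with the optimal running time $O(n)$, assuming unit-cost arithmetic. The bound holds for a larger class of instances, in which each of the two rules is given as the minimum of $r$ sum matrices, for any fixed $r$. The original problem has $r=1$. The number of groups is unrestricted. The constant in the running time depends only on $r$, and it is large.

**Keywords**: Single Machine Scheduling, Traveling Salesman Problem, Linear Time Algorithm, Lagrangian Relaxation.

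# 1 Introduction

A single machine has to process jobs $J_1,\dots,J_n$. Each job needs one of $K$ templates, and this divides the jobs into groups $N_1,\dots,N_K$. Suppose that $J_j$ directly follows $J_i$. The change-over obeys two rules.

(R1) If the template stays on the machine, the change-over can be done in any of $r$ ways. Way $\alpha$ takes time $p_i^\alpha$ to release $J_i$ and time $q_j^\alpha$ to prepare $J_j$.

(R2) If the template is exchanged, there are $r$ other ways, with corresponding times $u_i^\alpha$ and $v_j^\alpha$.

The fastest available way is always used. Minimizing the total change-over time of a cyclic schedule is then the asymmetric Traveling Salesman Problem (TSP) with distances

$$
d[i,j]=\begin{cases}\min_{1\le\alpha\le r}\,(p_i^\alpha+q_j^\alpha)&\text{if $i$ and $j$ are in one group,}\\ \min_{1\le\alpha\le r}\,(u_i^\alpha+v_j^\alpha)&\text{otherwise.}\end{cases}\tag{1}
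$$

We call this the *$K$-template TSP of rank $r$*. Its input consists of the groups and the $4rn$ real numbers in (1).

The *$K$-template TSP* of Van der Veen, Woeginger & Zhang [11] has $d[i,j]=a_i$ inside a group and $d[i,j]=b_j$ between groups. With a dummy job it models makespan minimization. It is the case $r=1$, $p=a$, $v=b$, $q=u=0$ of (1). The main theorem of [11] solves it, and with it every instance of rank 1, in $O(n\log n)$ time. That algorithm sorts the data of each group and then solves a convex integer program greedily with a search tree. We know of no later improvement.

We strengthen this theorem in both running time and scope: *for every fixed $r$, and with $K$ part of the input, the $K$-template TSP of rank $r$ is solvable in $O(n)$ time* (Theorem 7.1). This is optimal, since the output has size $n$. Some restriction on $r$ is needed unless P = NP, because every distance matrix has the form (1) with $r=n$.

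Three other lines of work are close to this result. For solvable cases of the TSP in general, see Burkard *et al.* [4].

The first concerns jobs that fall into classes. If the change-over time depends only on the classes of the two jobs, as in aircraft sequencing, and the number of classes is fixed, then linear time suffices (Van der Veen & Zhang [12]). Ball & Magazine [1] treat a robot tour problem in which the time depends on the first job and the class of the second. In Section 7 we add costs of both sorts, for a fixed number of classes, to the template model.

The second concerns tours whose connections all pass through a few hubs. Barvinok *et al.* [2] solve their tunneling TSP with $k$ tunnels in $O(n^{2k-2}\log n)$ time. We borrow their description of a tour as a balanced and connected assignment of cities to hubs. Our problem, however, has $(K+1)r$ hubs, and $r$ of them must not be used between cities of the same group.

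The third is block-structured integer programming. Cslovjecsek *et al.* [7] obtain $n^{1+o(1)}$ algorithms for fixed block parameters. They dualize the linking constraints while keeping the blocks integral, prove that an integer optimum is close to the relaxed one, and search nearby. We follow this strategy. The work lies in handling connectivity and the restriction on the hubs, and in solving the relaxation in linear time when the groups have unbounded size. For the last task we adapt the prune-and-search method of Megiddo [8]; see also Zemel [10].

Section 2 sets up notation. Section 3 characterizes tours and shows how to find an optimal one from a nearby assignment. Section 4 proves exchange properties. These are used in Section 5 to solve the relaxation, and in Section 6 to obtain a nearby assignment. Section 7 contains the main theorem and two applications, and Section 8 concludes.

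# 2 The K-Template TSP of Rank r

Throughout, $r$ is fixed. A quantity is *bounded*, or a *constant*, if it is at most a computable function of $r$, and the $O$-notation hides such constants. We use the unit-cost real RAM. Real numbers are only added, subtracted, compared, and multiplied or divided by integers. Order statistics and weighted medians take linear time [3].

Let $n\ge2$ and let all groups be nonempty. We may assume $K\ge2$, since a single group can be replaced by $n$ singleton groups with $(u,v):=(p,q)$.

Every city has two *ends*, an *exit* and an *entry*. Every group has $r$ *local hubs* of its own, and there are $r$ *global hubs* shared by all groups. An *assignment* $x$ puts each end $\sigma$ on a hub $x(\sigma)$, which is either global or local to the group of $\sigma$. On the $\alpha$-th local hub, the exit and entry of city $i$ have weights $p_i^\alpha$ and $q_i^\alpha$. On the $\alpha$-th global hub they have weights $u_i^\alpha$ and $v_i^\alpha$. We write $w(\sigma,h)$ for these weights, and $w(x)=\sum_\sigma w(\sigma,x(\sigma))$.

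The *position* of a city is the pair formed by its entry hub and its exit hub. The *distance* between two assignments is the number of cities whose positions differ. The directed multigraph $D(x)$ has the hubs in use as vertices, and for every city an arc from its entry hub to its exit hub. Connectivity always ignores directions. The *imbalance* of a hub is its number of exits minus its number of entries, and the hub is *balanced* if this is zero.

An assignment of the cities of one group is *admissible* if all its local hubs are balanced and every component of its graph contains a global hub. An assignment of all cities is admissible if it is so on every group.

For a global hub $h$, let $\ell_{h,k}(x)$ be the number of ends of $N_k$ on $h$. The *load* of $h$ and the *slack* of the pair $(h,k)$ are

$$\ell_h(x)=\sum_k\ell_{h,k}(x),\qquad s_{h,k}(x)=\ell_h(x)-2\ell_{h,k}(x).$$

The following facts are immediate.

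**(S1)** Moving one end changes a slack by at most 1.

**(S2)** Every slack at $h$ has the parity of the imbalance of $h$.

**(S3)** The slacks of two different groups at $h$ sum to at least 0. Those of three different groups sum to at least $\ell_h$.

The *assignment of a tour* is obtained by putting, for each step $i\to j$, the exit of $i$ and the entry of $j$ on a hub that attains the minimum in (1). It is admissible because $K\ge2$, and its weight is the length of the tour. For this assignment, $s_{h,k}/2$ is the number of steps through $h$ that avoid $N_k$.

**Example.** The instance in [11] has $r=1$ and groups $\{1,2,3\}$, $\{4,5\}$, $\{6,7,8,9\}$. Six steps of the tour $(1,3,6,2,7,8,4,5,9)$ pass through the global hub $h$. The groups have 4, 2 and 6 ends there, so their slacks are 4, 8 and 0. □

# 3 The Combinatorial Structure of Tour-Plans

Give each global hub $h$ two *twins* $h'$ and $h''$. These are further global hubs with the same weights as $h$. An assignment that may use twins is called *extended*. A global hub $h$ is *one-way* if no group has both an exit and an entry on it. It is *roomy* if $s_{h,k}\ge4$ for all $k$.

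**Definition 3.1** *An extended assignment $x$ is a* tour-plan *if*

**(T1)** *all hubs are balanced;*

**(T2)** *$D(x)$ is connected;*

**(T3)** *every global hub is one-way or roomy.*

Since $K\ge2$, every tour-plan is admissible.

To *split $h$ at $k$* means to move the exits of $N_k$ and the entries of the other groups from $h$ to $h'$, and the remaining ends from $h$ to $h''$. We allow some specified *exceptional* ends to stay on $h$. Splitting preserves weight and admissibility, and it makes $h'$ and $h''$ one-way.

**Lemma 3.2** *Let $x$ be the assignment of a tour. Split any set of global hubs, each hub $h$ at a group $k$ with $s_{h,k}(x)\le2$. If a step through $h$ avoids $N_k$, let its two ends be exceptional. The result satisfies (T1) and (T2). All hubs that are not roomy can be split in this way, and then the result is a tour-plan.*

Proof. The two ends of each step stay on a common hub. So the tour is still an Euler circuit, which gives (T1) and (T2). The slacks are even, so a hub that is not roomy has a slack of at most 2. After splitting it keeps at most one step, and that step joins different groups. Hence it is one-way. □

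**Example** (continued). Splitting $h$ at $k=3$ puts the steps $6\to2$, $8\to4$, $9\to1$ on $h'$ and the steps $3\to6$, $2\to7$, $5\to9$ on $h''$. □

The converse requires an Euler circuit that avoids monochromatic transitions. The existence of such circuits was studied by Carraher & Hartke [5]. We include a proof of the case we need, together with a linear time bound.

**Lemma 3.3** *From a tour-plan $x$ one can compute in $O(n)$ time a tour of length at most $w(x)$.*

Proof. An Euler circuit of $D(x)$ is a cyclic order of the cities in which each step passes through a hub. Call a step *bad* if it passes through a global hub and joins two cities of one group. A circuit without bad steps has length at most $w(x)$.

Bad steps occur only at roomy hubs, and we treat these hubs one at a time. Cut the circuit at its $t=\ell_h/2$ steps through $h$. The resulting $t$ segments may be put in any cyclic order without affecting the steps at other hubs. Colour the first and last end of each segment by the groups they belong to. Since $h$ is roomy,

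$$\text{every colour occurs at most $t-2$ times among these $2t$ ends.}\tag{2}$$

We first show that (2) guarantees an order with no bad step at $h$. Take an order with the fewest bad steps, and suppose that step $e_0$ is bad. By (2), at most $t-3$ steps involve its colour. Hence three steps $e_1,e_2,e_3$, in this cyclic order after $e_0$, avoid that colour. Let $e_i$ lead from colour $c_i$ to colour $c_i'$.

For $1\le i<j\le3$, interchange the stretch between $e_0$ and $e_i$ with the stretch between $e_i$ and $e_j$. This replaces $e_0,e_i,e_j$ by steps with colours $(c_0,c_i')$, $(c_j,c_0')$ and $(c_i,c_j')$. The first two are not bad. By minimality, $e_i$ and $e_j$ are not bad and $c_i=c_j'$. Using all three pairs gives $c_2'=c_1=c_3'=c_2$. So $e_2$ is bad, a contradiction.

To find an order quickly, we repeatedly join two segments by a step that is not bad, preserving (2), as long as $t\ge7$. Call a colour *critical* if it occurs exactly $t-2$ times. There are at most two critical colours, and the new step must involve each of them.

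- Suppose that $c$ and $c'$ are critical. By symmetry, assume that $c$ occurs on at least $(t-2)/2>2$ last ends. Only four ends have other colours than $c$ and $c'$, so $c'$ occurs on at least $t-4-(t-2)/2>0$ first ends. Join one of these to a last end of colour $c$ on another segment.
- Otherwise take an end of the critical colour, or any end if no colour is critical. At least three ends of the opposite sort have a different colour. Join it to one of them on another segment.

Keep the ends in doubly linked lists by colour and sort, keep a list of the nonempty lists of each sort, and bucket the colours by frequency. Then each join takes constant time. The last six or fewer segments are ordered by enumeration. □

Thus it suffices to find a tour-plan of minimum weight. The next two lemmas do this when an assignment near such a plan is known.

**Lemma 3.4** *Let $x$ be an assignment, possibly extended, of $m$ cities from one group, and let $R\ge1$. In $O(m)$ time one can mark $O(R)$ of these cities with the following property. For every $y$ at distance at most $R$ from $x$, there is a $y'$ at the same distance from $x$ that differs from $x$ only at marked cities, has as many cities in each position as $y$, and satisfies $w(y')\le w(y)$.*

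Proof. For each ordered pair $(P,P')$ of distinct positions, mark the $R$ cities in position $P$ that are cheapest to move to $P'$. If there are fewer than $R$ such cities, mark all of them. If $y$ moves an unmarked city from $P$ to $P'$, then one of the $R$ cities marked for this pair is not moved by $y$. Move that city instead, and repeat. □

**Lemma 3.5** *Let $C$ be a constant and $x$ an admissible extended assignment. In $O(n)$ time one can find a cheapest tour-plan within distance $C$ of $x$, or decide that there is none.*

Proof. Apply Lemma 3.4 with $R=C$ to every group. Conditions (T1)–(T3) depend only on the number of cities of each group in each position, so only marked cities need to move. An *option* of a group is an admissible repositioning of its marked cities that moves at least one of them. Each group has a bounded number of options.

The *pattern* of a group records which global hubs carry an exit of the group, which carry an entry, and which are connected to each other by the arcs of the group. For an admissible assignment, the set of all patterns determines whether (T2) holds and which hubs are one-way. The *type* of an option records

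- the number of cities it moves,
- the changes in the numbers of exits and of entries on each global hub, and
- the patterns of the group before and after the option.

The number of types is bounded.

Call a group *prominent* if, for some global hub, it is among the $2C+6$ groups with the most ends on that hub under $x$. For each type, *select* the $C$ non-prominent groups that offer an option of this type with the smallest increase in weight, or all that offer one if there are fewer. Break ties arbitrarily.

Let $y$ be a tour-plan within distance $C$ that uses an option of a group $k$ which is neither prominent nor selected. Some group $k'$ selected for that type is unchanged in $y$. Undo the option of $k$, and apply the cheapest option of the same type to $k'$. The weight does not increase. The distance from $x$, the imbalances, the loads and the set of patterns are unchanged.

It remains to check that a roomy hub $h$ stays roomy. Only the slacks of $k$ and $k'$ can change. Let $t=\max\{\ell_{h,k}(x),\ell_{h,k'}(x)\}$. If $t=0$, these two slacks are interchanged. If $t\ge1$, then $\ell_h(x)\ge(2C+6)t$, so both slacks are at least $2C+4$ under $x$. By (S1), they are at least 4 in every assignment within distance $C$ of $x$.

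By repeating this replacement we see that only prominent and selected groups need to change. This leaves a bounded number of candidates, and each is tested in $O(n)$ time. □

# 4 From Assignments to Small Exchanges

Twins are not used in this section or the next.

Let $x$ and $y$ be assignments, and let $Z$ be a set of ends on which they differ. We write $x_Z$ for $x$ with the ends of $Z$ moved to their hubs under $y$. Symmetrically, $y_Z$ is $y$ with these ends moved to their hubs under $x$. The *kind* of an end $\sigma$ with $x(\sigma)\ne y(\sigma)$ consists of its sort (exit or entry) and the pair $(x(\sigma),y(\sigma))$.

Consider one group. Form a directed multigraph whose vertices are its $r$ local hubs and one vertex standing for all global hubs. An exit on which $x$ and $y$ differ gives an arc from $x(\sigma)$ to $y(\sigma)$. Such an entry gives an arc from $y(\sigma)$ to $x(\sigma)$. A *cycle* is a set of ends whose arcs form a simple directed cycle, possibly a loop. It has at most $r+1$ ends, and moving it changes no local imbalance. Its *shape* is the set of its kinds. The number $\tau$ of possible shapes in a group is bounded.

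If $x$ and $y$ are balanced at the local hubs, flow decomposition partitions their difference into cycles. If their local imbalances are only bounded, it gives cycles and a bounded number of further ends.

For an admissible assignment $x$ of the group, fix a *skeleton* $W(x)$. This is a set of at most $r$ cities whose arcs connect every local hub in use to a global hub.

**Lemma 4.1** *Let $x$ be admissible. Let $Z$ be a union of disjoint cycles whose ends all belong to distinct cities outside $W(x)$. Then $x_Z$ is admissible.*

Proof. The local hubs stay balanced. The skeleton is unchanged, and every city keeps an end on a hub used by $x$. □

If both $x$ and $y$ are admissible, call a cycle *clean* if its ends belong to distinct cities outside $W(x)\cup W(y)$.

**Lemma 4.2** *Let $x$ and $y$ be admissible assignments of a group. The ends on which they differ can be partitioned into clean cycles and a remainder of bounded size, such that $x_Z$ and $y_Z$ are admissible for every part $Z$.*

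Proof. Partition the difference into cycles. Put into the remainder $Z_0$ the at most $4r$ cycles that meet a city of $W(x)\cup W(y)$. Then add to $Z_0$ all cycles of each shape that has at most $\tau(r+1)$ cycles left.

Each surviving shape has $t>r$ cycles. We regroup their ends into $t$ clean cycles, adding one kind at a time. Say that an end conflicts with a partial cycle if that cycle contains the other end of its city. Each of the $t$ new ends conflicts with at most one of the $t$ partial cycles. Each partial cycle conflicts with at most $r<t$ new ends. By Hall's theorem there is a perfect matching without conflicts.

Next choose one cycle of each surviving shape as its *anchor*, so that no two anchors share a city. This can be done greedily, since a cycle shares a city with at most $r+1$ others. Add to $Z_0$ every other cycle that shares a city with an anchor. The size of $Z_0$ is bounded.

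Lemma 4.1 covers the clean cycles that are left. Consider $x_{Z_0}$. Its local hubs are balanced, since $Z_0$ is a union of cycles. The cities of $W(y)$ have the same positions as under $y$, so every local hub used by $y$ is connected to a global hub.

Let $\sigma$ be an end that is not on $y(\sigma)$. It belongs to a cycle outside $Z_0$. It therefore shares its hub with the end of the same kind in the anchor of that shape. The other end of that anchor city lies in $Z_0$ or outside the difference, so it is on its hub under $y$. Thus the hub of $\sigma$ is also connected to a global hub. Hence $x_{Z_0}$ is admissible, and by symmetry so is $y_{Z_0}$. □

The nonempty parts, taken over all groups, are the *pieces* of the pair $(x,y)$. Let the constant $\rho$ bound the number of ends in a piece.

A *row* is a function $x\mapsto\sum_\sigma a(\sigma,x(\sigma))$ in which $a(\sigma,h)\in\{0,\pm1\}$ depends only on $h$ and on the group and sort of $\sigma$. Imbalances, loads and slacks are rows. We will use vectors $A(x)$ of at most $5r$ rows. The *effect* of a piece $Z$ is $A(x_Z)-A(x)$. Its entries lie in $[-2\rho,2\rho]$.

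**Lemma 4.3** *There is a constant $L$, depending only on $r$, such that for all $C$ and $Q$ there is an $N$ with the following property. In at most $5r$ dimensions, let $\mathcal C$ be a cone defined by requiring some coordinates to be zero and the others to be nonnegative. Consider a list of more than $N$ integer vectors with entries in $[-2\rho,2\rho]$, whose sum is within distance $C$ of $\mathcal C$. Then some nonempty sequence of at most $L$ vectors, each occurring at least $Q$ times in the list, has its sum in $\mathcal C$. The sequence may contain repetitions.*

Proof. There are finitely many pairs $(V,\mathcal C)$ in which $V$ is a nonempty set of such vectors. If $\operatorname{conv}V$ meets $\mathcal C$, it does so in a rational convex combination. Then some nonempty sequence from $V$ has its sum in $\mathcal C$. Fix one such sequence for each of these pairs, and let $L$ be the largest length. For all other pairs, the distance between $\operatorname{conv}V$ and $\mathcal C$ is at least some $\varepsilon_0>0$.

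Given a list, let $V$ be the set of vectors that occur at least $Q$ times. The number of other members of the list is bounded in terms of $Q$ and $r$. If $\operatorname{conv}V$ misses $\mathcal C$, the sum of the $N'$ members from $V$ has distance at least $\varepsilon_0N'$ from $\mathcal C$. For a sufficiently long list this contradicts the hypothesis. □

Put $G=2L\rho$. From now on we assume the following.

**(G)** *Two assignments without twins that differ in at least one and at most $G$ ends have different weights.*

This can be arranged by perturbation. Number the $4rn$ pairs $(\sigma,h)$ by $j=1,2,\dots$, and add $\sum_{t=1}^{2G}j^t\eta^t$ to the $j$-th weight. Twins inherit the new weights. Any $2G$ of the vectors $(j,j^2,\dots,j^{2G})$ are linearly independent, so (G) holds for all small $\eta>0$. For small $\eta$, a cheapest tour-plan is also cheapest for the original weights.

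We treat $\eta$ symbolically. Numbers become vectors of bounded length that are compared lexicographically. Since all our operations on weights are linear, this costs a constant factor.

# 5 A Lagrangian Relaxation and its Solution

For a vector $A$ of rows and a *price vector* $\pi$, put $w_\pi(x)=w(x)+\pi\cdot A(x)$. Given a target $\beta$, we want a price vector under which a cheapest admissible assignment nearly satisfies $A(x)=\beta$. The search procedure will be used twice, so we describe it abstractly.

A *block* is a finite nonempty set $X$ whose elements have a weight $w(x)$ and an integer vector $A(x)$ of bounded dimension. Let $g_X(\pi)=\min_{x\in X}w_\pi(x)$. Each block has a nonnegative integer *size*, and a block of size 0 has one element. A *test* is an affine function of $\pi$ whose gradient is an integer vector with bounded entries.

A class of blocks is *prunable* if there is a constant $T$ such that the following tasks take $O(m)$ time for each block $X$ of size $m\ge1$.

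**(B1)** Given $\pi$, find an element that minimizes $w_\pi$, with its weight and vector.

**(B2)** Compute a set of at most $T$ tests. Two price vectors are called *equivalent* if each of these tests has the same sign ($-$, $0$ or $+$) at both.

**(B3)** Given $\pi$, find a block $X'\subseteq X$ of the class, of size at most $m/2$, such that $g_{X'}=g_X$ at all price vectors equivalent to $\pi$.

These tasks are easy for a block with a bounded number of elements whose vectors have bounded differences. The tests are all differences $w_\pi(x)-w_\pi(x')$, and $X'$ consists of one minimizer. We call such a block *small*.

**Lemma 5.1** *Consider blocks of a prunable class, with positive sizes summing to $m$. Suppose that one can choose an element of each block so that their vectors sum to $\beta$. Then a maximizer $\pi^*$ of*

$$g(\pi)=\sum_Xg_X(\pi)-\pi\cdot\beta$$

*can be found in $O(m)$ time. Moreover, $\beta$ is a convex combination of sums $\sum_XA(x_X)$ in which every $x_X$ minimizes $w_{\pi^*}$ over $X$.*

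Proof. The function $g$ is concave and piecewise linear. It is bounded above by the weight of the assumed choice. So it attains a maximum on every affine subspace. The last assertion says that 0 is a supergradient of $g$ at $\pi^*$.

We prove a more general claim by induction on $e$. Let $g$ be $\sum_Xg_X$ plus any affine function, and let $g$ be bounded above on an affine subspace $\Lambda$ of dimension $e$. Then a maximizer on $\Lambda$ and its value can be found in $O(m+1)$ time. For $e=0$, use (B1). For $m=0$, the function is constant on $\Lambda$. Now let $e,m\ge1$.

*Queries.* Let $z\cdot\pi$ be nonconstant on $\Lambda$. The function
$$\varphi(t)=\max\{g(\pi):\pi\in\Lambda,\ z\cdot\pi=t\}$$
is concave and piecewise linear. Three calls in dimension $e-1$ give $\varphi(t)$ and $\varphi(t\pm\zeta)$ for an infinitesimal $\zeta>0$. Comparing these values either yields a maximizer on $\Lambda$, in which case we stop, or shows on which open side of the hyperplane $z\cdot\pi=t$ all maximizers lie. This device is standard [7, 8, 9]. There is one infinitesimal for each dimension, each smaller than those introduced before it, and they are handled symbolically like $\eta$.

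*Pruning.* Compute the tests of all blocks, and give each test a mass equal to the size of its block. The total mass is at most $Tm$. Tests that are constant on $\Lambda$ count as *resolved*. The other tests with a given gradient $z$ have the form $z\cdot\pi-t$. A query at the weighted median of their values $t$ resolves at least half of their mass: these tests have constant sign on the open half-space returned.

Make $\lceil\log_2 2T\rceil$ successive queries of this sort for each of the boundedly many gradients. The unresolved mass is then at most $m/2$. So the blocks whose tests are all resolved have total size at least $m/2$.

The answers define a relatively open convex set $\Pi\subseteq\Lambda$ that contains all maximizers. It is given by a bounded number of inequalities, so a point $\pi\in\Pi$ can be found in constant time. Apply (B3) with this point to every block whose tests are all resolved. Absorb the blocks of size 0 into the affine term. The new function $g'$ agrees with $g$ on $\Pi$, and its blocks have total size at most $3m/4$.

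The functions $g$ and $g'$ have the same maximizers on $\Lambda$. Indeed, a maximizer $\pi^*$ of $g$ is a local maximizer of $g'$, and hence a global one. Suppose that $g'$ had a maximizer outside $\Pi$. The segment from $\pi^*$ to that point consists of maximizers of $g'$. By continuity, its first point outside $\Pi$ would maximize $g$, which is impossible. So all maximizers of $g'$ lie in $\Pi$, and they maximize $g$.

We continue with $g'$. The running time satisfies
$$F_e(m)\le O(m)+O(1)\,F_{e-1}(m)+F_e(\lfloor 3m/4\rfloor),$$
which gives $F_e(m)=O(m)$. □

Now fix a vector $A$ of rows. A *group block* is a group in which some cities are *frozen* in given positions and the others are *free*. Its elements are the admissible assignments of the group that respect the frozen positions, and there must be at least one. The vector of an element is its contribution to $A$. The size of the block is the number of free cities.

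For the frozen cities we store only their total weight and their number in each position. This suffices, because admissibility and $A$ depend only on the numbers of cities in each position.

**Lemma 5.2** *The class of group blocks is prunable.*

Proof. Let $X$ have $m$ free cities.

*Task (B1).* Regard each free end as a small block of size 1, whose elements are its $2r$ hubs. The weight of an element is its contribution to $w_\pi$, and its vector is its contribution to the $r$ local imbalances. As target, take the negative of the contribution of the frozen cities. This target is attained because $X\ne\emptyset$. Lemma 5.1 gives prices $\mu$ for the local imbalances in $O(m)$ time.

Let $y$ put every free end on a hub that is cheapest under the combined prices $\pi$ and $\mu$. The price terms depend only on the hub and the sort of the end. By (G), at most one end of each sort is therefore tied between two given hubs. So all possible choices of $y$ agree outside a bounded set of ends. By the last assertion of Lemma 5.1, the local imbalances of $y$ are bounded.

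Among the minimizers of $w_\pi$ over $X$, let $x$ differ from $y$ in the fewest ends. Their difference consists of cycles and a bounded number of further ends. Suppose that $r+1$ of these cycles have the same shape and avoid $W(x)$. Ends of one kind belong to distinct cities. We can therefore greedily pick one end of each kind of this shape, all from distinct cities. They form a cycle $Z$, and $x_Z\in X$ by Lemma 4.1.

Moving $Z$ does not increase the weight under the combined prices, and it does not change the $\mu$-term. So $x_Z$ is a minimizer closer to $y$, a contradiction.

Hence $x$ is within bounded distance of $y$. Apply Lemma 3.4 to the free cities of $y$, and try all positions of the boundedly many marked cities. This finds a minimizer.

*Task (B2).* We use constants $\varepsilon\in(0,1)$ and $m_0$, chosen below. If $m<m_0$, the block is small, and both (B2) and (B3) are easy. Let $m\ge m_0$ and $t=\lceil\varepsilon m\rceil$.

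For each kind $\kappa$, with hub pair $(h_1,h_2)$, consider the $m$ numbers
$$\delta_\kappa(\sigma)=w(\sigma,h_2)-w(\sigma,h_1),$$
where $\sigma$ runs over the free ends of the corresponding sort. Compute the *quantiles* of $\kappa$, which are the values of rank $t,2t,\dots$. There are at most $1/\varepsilon$ of them.

For each shape $\{\kappa_1,\dots,\kappa_l\}$, let $z$ be the change in $A$ caused by moving a cycle of that shape. For each choice of a quantile $\theta_j$ of every $\kappa_j$, form the test

$$\theta_1+\dots+\theta_l+\pi\cdot z.\tag{3}$$

The number of these tests is bounded.

*Task (B3).* Compute a minimizer $x$ of $w_\pi$. Let $\pi'$ be equivalent to $\pi$. Among the minimizers of $w_{\pi'}$, let $y$ differ from $x$ in the fewest ends. Partition the difference into cycles. We claim that fewer than $t+2r$ cycles of any one shape avoid $W(x)\cup W(y)$.

Suppose otherwise. For each kind $\kappa_j$ of that shape, take $t+2r$ ends of this kind from these cycles. Apart from the $r$ lowest and the $r$ highest, they span an interval of at least $t$ ranks, which contains a multiple of $t$. So there is a quantile $\theta_j$ such that at least $r+1$ of these ends have $\delta_{\kappa_j}\le\theta_j$, and at least $r+1$ have $\delta_{\kappa_j}\ge\theta_j$. Greedily build a clean cycle $Z$ from the low ends and a clean cycle $Z'$ from the high ends.

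By Lemma 4.1, both $x_Z$ and $y_{Z'}$ lie in $X$. The optimality of $x$ gives
$$0\le w_\pi(x_Z)-w_\pi(x)\le\sum_j\theta_j+\pi\cdot z.$$
The test (3) is therefore nonnegative at $\pi'$ as well. Hence
$$w_{\pi'}(y)-w_{\pi'}(y_{Z'})\ge\sum_j\theta_j+\pi'\cdot z\ge0.$$
So $y_{Z'}$ is a minimizer closer to $x$. This contradiction proves the claim.

It follows that $y$ is within distance $R=(r+1)(\tau(t+2r)+4r)$ of $x$. Apply Lemma 3.4 with this $R$ to the free cities of $x$, and freeze the unmarked cities in their positions under $x$. The resulting block does not depend on $\pi'$, and it contains a minimizer for every $\pi'$ equivalent to $\pi$. Its size is at most $c(\varepsilon m+1)$, where $c$ depends on $r$ but not on $\varepsilon$. With $\varepsilon=1/(4c)$ and $m_0=4c$, this is at most $m/2$. □

**Lemma 5.3** *Let $A$ consist of at most $5r$ rows, and suppose that $A$ takes the value $\beta$ on some admissible assignment. In $O(n)$ time one can find a price vector $\pi$ and an assignment $x$ that minimizes $w_\pi$ among all admissible assignments, such that $A(x)-\beta$ is bounded.*

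Proof. Apply Lemma 5.1 to the $K$ groups with no frozen cities, and then apply (B1). This gives $\pi$ and $x$. Let $y$ be any other minimizer. For each piece $Z$ of $(x,y)$,

$$w_\pi(x_Z)-w_\pi(x)=-\bigl(w_\pi(y_Z)-w_\pi(y)\bigr).\tag{4}$$

Both $x_Z$ and $y_Z$ are admissible, so both sides of (4) are zero. Two different pieces $Z$ and $Z'$ with the same effect would thus satisfy $w(x_Z)=w(x_{Z'})$. This contradicts (G), since $2\rho\le G$.

So the number of pieces is bounded, and hence so is $A(y)-A(x)$. Finally, $\beta$ is a convex combination of the vectors $A(y)$ of minimizers. □

# 6 The Distance to an Optimal Tour

Fix an optimal tour, and let $x^*$ be its assignment. Put $M=3(G+4)$. Call a global hub $h$ *thin* if $\ell_h(x^*)<M$, and *thick* otherwise. Call a pair $(h,k)$ *tight* if $h$ is thick and $s_{h,k}(x^*)<G+4$. By (S3), each hub is in at most two tight pairs. So the set $B$ of tight pairs has at most $2r$ members.

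For $S\subseteq B$, let $A_S$ consist of the imbalances of the $r$ global hubs, the loads of the thin hubs, and the slacks of the pairs in $S$. The entries of $A_S(x^*)$ lie in $\{0,\dots,M\}$.

**Lemma 6.1** *Let $S\subseteq B$, and let $\pi$ and $x$ be obtained from Lemma 5.3 with $A=A_S$ and $\beta=A_S(x^*)$. If $s_{h,k}(x)\ge0$ for all $(h,k)\in B\setminus S$, then $x$ is within bounded distance of $x^*$.*

Proof. We show that if the distance exceeds a sufficiently large constant, there is a tour-plan cheaper than $x^*$. This contradicts Lemma 3.3.

*Step 1: protecting some cities.* Consider the following ways to split $x^*$ as in Lemma 3.2. Each thin hub that is not roomy is split at a group fixed once and for all. Each thick hub is either left alone or split at one of the at most two groups with slack at most 2. This gives at most $3^r$ extended assignments, all with connected graphs.

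In each of these graphs, choose a simple path between every two global hubs in use. Such a path has bounded length. It visits at most $3r$ global hubs, and between two consecutive ones it stays among the $r$ local hubs of one group.

Let $Y$ contain the cities on all these paths, the cities with an exceptional end in any of these splittings, and the cities with an end on a thin hub under $x^*$ or $x$. The loads of the thin hubs are rows of $A_S$, so they are bounded under $x$ too. Thus $|Y|$ is bounded.

*Step 2: choosing an exchange.* Consider the pieces of $(x^*,x)$ and their effects on $A_B$. The effects sum to $A_B(x)-A_B(x^*)$. This vector is bounded in the rows of $A_S$, and by hypothesis it is at least $-(G+4)$ in the other rows.

Let $Q$ be a large constant. If the distance is large enough, Lemma 4.3 gives a nonempty sequence of at most $L$ vectors, each the effect of at least $Q$ pieces. Its sum is zero in the rows of $A_S$ and nonnegative in the other rows. For each member of the sequence, choose *two* pieces with that effect, so that

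(a) no chosen piece meets a city of $Y$, and none is the remainder of a group that occurs in $B$;

(b) no two chosen pieces share a city;

(c) a chosen remainder is the only chosen piece of its group.

This is possible for large $Q$. Condition (a) excludes a bounded number of pieces. First treat the vectors that are effects of at least $Q/2$ clean cycles, and choose cycles for them. Each choice excludes at most $r+1$ further cycles. Every other vector is the effect of at least $Q/2$ remainders. These lie in different groups, so we can avoid the groups already used.

Let $Z$ be the union of the chosen pieces, and let $x'=x^*_Z$. Then $1\le|Z|\le G$, and $x'$ is admissible by Lemmas 4.1 and 4.2.

Since $x$ minimizes $w_\pi$, identity (4) shows that moving any one piece in $x^*$ does not increase $w_\pi$. These changes add up, so $w_\pi(x')\le w_\pi(x^*)$. As $A_S(x')=A_S(x^*)$, we get $w(x')\le w(x^*)$. By (G),
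$$w(x')<w(x^*).$$

*Step 3: conditions (T1) and (T3).* All hubs are balanced in $x'$, and the thin hubs carry the same ends as in $x^*$. Let $h$ be thick. If $(h,k)$ is not tight, then $s_{h,k}(x')\ge4$ by (S1). If $(h,k)$ is tight, the sum of the sequence is nonnegative in the row of this slack, and it is even there by (S2). Each member of the sequence was used twice, so this slack has changed by a nonnegative multiple of 4.

Consequently, every thick hub $h$ that is not roomy in $x'$ has a group $k$ with

$$s_{h,k}(x')=s_{h,k}(x^*)\le2.\tag{5}$$

Split each such hub at such a group, and split the thin hubs as in Step 1. Do this both in $x^*$ and in $x'$, with the same exceptional ends. These ends have not moved, by (a). Call the results $y^*$ and $y'$. Then $y^*$ is one of the assignments of Step 1, and $y^*$ and $y'$ agree outside $Z$.

By construction, $y'$ satisfies (T3). For (T1), let $h$ be split at $k$. In $x'$, the number of entries of other groups on $h$ minus the number of exits of $N_k$ on $h$ equals
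$$\ell_h(x')/2-\ell_{h,k}(x')=s_{h,k}(x')/2.$$
By (5), which also holds for the split thin hubs, this is the number of exceptional entries. So $h'$ is balanced in $y'$. The exceptional ends leave $h$ balanced, and hence $h''$ is balanced too.

*Step 4: condition (T2).* Since $y'$ is admissible, it suffices to connect the global hubs that it uses. Those used by $y^*$ are connected to each other by the paths of Step 1, which are unchanged.

A global hub used by $y'$ but not by $y^*$ must be a twin of a thick hub $h$ that was split at some $k$, where $(h,k)\in B$. This twin is balanced, so it carries both an exit and an entry. In particular it carries an end $\sigma$ of $N_k$, and necessarily $\sigma\in Z$.

By (a) and (b), the chosen pieces in $N_k$ are clean cycles with no city in common. So the other end of the city of $\sigma$ has not moved, and neither has the skeleton of $x^*$ in $N_k$. That other end is therefore on a global hub used by $y^*$, or is connected to one by the skeleton. This proves (T2).

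Thus $y'$ is a tour-plan with $w(y')=w(x')<w(x^*)$. □

The thin hubs and the tight pairs are not known in advance. We guess the thin hubs, and we discover the tight pairs as violated constraints, in the manner of Clarkson [6].

**Lemma 6.2** *In $O(n)$ time one can compute a bounded list of admissible assignments, one of which is within bounded distance of $x^*$.*

Proof. For every set $U$ of global hubs, run the following recursive procedure, starting with $S=\emptyset$.

**Step 1** Let $A$ consist of the global imbalances, the loads of the hubs in $U$, and the slacks of the pairs in $S$.

**Step 2** For every target $\beta$ with entries in $\{0,\dots,M\}$, run the algorithm of Lemma 5.3 and add its output to the list. Discard a run if it fails, exceeds its time bound, or returns an assignment that is not admissible. This can happen only if the hypothesis of that lemma is false.

**Step 3** If $|S|<2r$, consider each output $x$ of Step 2. For each pair $(h,k)\notin S$ with $h\notin U$ and $s_{h,k}(x)<0$, call the procedure with $S\cup\{(h,k)\}$.

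By (S3), each $x$ causes at most $r$ calls. The depth is at most $2r$. So the number of runs is bounded, and the total time is $O(n)$.

Now let $U$ be the set of thin hubs. Consider a call with $S\subseteq B$, and in it the target $\beta=A_S(x^*)$. By Lemma 6.1, either the output is within bounded distance of $x^*$, or it has negative slack at a pair in $B\setminus S$. In the second case the procedure is called with a larger subset of $B$. Since $|B|\le2r$, the first case eventually occurs. □

# 7 Proof of the Main Result and Two Applications

**Theorem 7.1** *For every fixed $r$, the $K$-template TSP of rank $r$ on $n$ cities is solvable deterministically in $O(n)$ time on the unit-cost real RAM. The constant does not depend on $K$. In particular, the $K$-template TSP is solvable in $O(n)$ time.*

Proof. Let $y^*$ be a tour-plan obtained from $x^*$ by Lemma 3.2. By Lemma 3.3, it is a cheapest tour-plan. Compute the list of Lemma 6.2, and let $C$ be its distance bound.

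For each $x$ in the list, form extended assignments by combining the following choices for the global hubs.

- If $\ell_h(x)\le3(2C+2)$, leave $h$ alone.
- Otherwise, by (S3), at most two groups $k$ have $s_{h,k}(x)\le2C+2$. Either leave $h$ alone, or split it at one of these groups with no exceptional ends.

This gives at most $3^r$ admissible extended assignments for each $x$.

Let $x$ be within distance $C$ of $x^*$. A hub of the first sort carries a bounded number of ends under both $x$ and $x^*$. If a hub $h$ of the second sort is split at $k$ in $y^*$, then $s_{h,k}(x)\le2C+2$ by (S1), so this split is among our choices. There are at most $2r$ exceptional ends. Hence one of the extended assignments is within a bounded distance $C'$ of $y^*$.

Apply Lemma 3.5 with the constant $C'$ to all the extended assignments. The cheapest tour-plan found has weight $w(y^*)$, and Lemma 3.3 turns it into an optimal tour. Each of the boundedly many steps takes $O(n)$ time. □

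The first application prescribes the number of *template changes*, that is, of steps between different groups. For the original model, this is the program $\mathbf{(P(\lambda))}$ of [11].

**Corollary 7.2** *Let $r$ be fixed and $K\ge2$. Given $\lambda$, one can find in $O(n)$ time a shortest tour with exactly $\lambda$ template changes, or decide that there is none.*

Proof. The constructions of Lemmas 3.2 and 3.3 match such tours with tour-plans that have $2\lambda$ ends on global hubs. The number of ends on global hubs is a row. Add it to $A_S$ and to the vector $A$ in Lemma 6.2, with the known target $2\lambda$. There are still at most $5r$ rows.

Let $x^*$ come from a shortest tour with $\lambda$ changes. The exchange in Lemma 6.1 preserves every row of $A_S$, so that lemma and Lemma 6.2 remain valid. The replacements in Lemmas 3.4 and 3.5 preserve the number of ends on global hubs. The final enumeration may therefore be restricted to plans with $2\lambda$ such ends. If it finds none, there is no such tour. □

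The second application combines templates with the class-dependent costs mentioned in the introduction. Let each job $j$ also have a class $\gamma(j)\in\{1,\dots,r\}$, which need not be related to its template. Let $e$ and $e'$ be arbitrary $n\times r$ tables.

**Corollary 7.3** *For fixed $r$ and arbitrary $K$, the TSP with*

$$d[i,j]=\begin{cases}a_i+e[i,\gamma(j)]&\text{if $i$ and $j$ are in one group,}\\ b_j+e'[i,\gamma(j)]&\text{otherwise}\end{cases}$$

*is solvable in $O(n)$ time.*

Proof. Put $p_i^\alpha=a_i+e[i,\alpha]$ and $u_i^\alpha=e'[i,\alpha]$. For $\alpha=\gamma(j)$, put $q_j^\alpha=0$ and $v_j^\alpha=b_j$. For all other $\alpha$, make $q_j^\alpha$ and $v_j^\alpha$ so large that they never attain a minimum in (1). Then apply Theorem 7.1. □

# 8 Conclusions

The $K$-template TSP can be solved without sorting, in linear time. The same holds when each change-over can be done in any of a fixed number of ways. Two facts drive the algorithm. A bounded number of quantiles determines the optimal assignment of a group up to a small fraction of its cities. Also, an optimal tour is within bounded distance of the solution of a Lagrangian relaxation with a bounded number of rows.

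We have made no attempt to keep the constants small, and we do not claim that the algorithm is faster than that of [11] in practice. It remains open whether the running time can be brought down to $2^{O(r)}n$. It is also open whether linear time is possible when the templates are themselves grouped into families with their own change-over rules.
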